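# Flow Matching between a Law and its Linear Images: When is it Optimal Transport?

Claude

*Autonomous unpublished manuscript*

## Abstract

Between two Gaussians, flow matching with the independent coupling returns the optimal-transport map exactly when the covariances commute. Every pair of non-degenerate centred Gaussians has the form $(\mu,A_\#\mu)$ with $A$ symmetric positive-definite, and $A$ is the optimal map of such a pair whatever the law $\mu$. We study these pairs in dimension $d\ge2$ for laws with a finite first moment. The role of commutation is taken by *independence* of the components of $\mu$ in the eigenspaces of $A$.

For every such $\mu$, this independence is equivalent to optimality of flow matching for all the pairs $(\mu,A^r_\#\mu)$, $r\in\mathbb R$. It is equivalent to optimality for the single pair $(\mu,A_\#\mu)$ when $\mu$ is a Gaussian scale mixture with bounded density, a stable law of index in $(1,2)$, the uniform law on a convex body, or an elliptical law with bounded support or an infinite moment. Within these elliptical families, a non-Gaussian pair is transported optimally only if its scatter matrices are proportional.

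We also classify two families whose optimal maps are generally non-linear: Student laws with finite degrees of freedom greater than one, and uniform laws on smooth, positively curved convex bodies. For the second family the obstruction persists under entropic couplings, minibatch couplings and any finite number of reflow steps.

## 1 Introduction

*In one line: commutation is how independence looks for Gaussians, and it is independence that generalises.*

Flow matching [Lip+23; LGL23; AV23] joins independent samples of two laws by a segment, averages the velocities of the segments through each point, and integrates the resulting field. The main theorem of [Noo26] says that for $\mathcal N(0,\Sigma_0)$ and $\mathcal N(0,\Sigma_1)$ the outcome is the optimal-transport (OT) map if and only if $[\Sigma_0,\Sigma_1]=0$. Sufficiency appears in [HCD25] and the closed form of the Gaussian flow in [MKW25]; see also [Pey25; TSM26].

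Less is known for other laws. A sufficient condition is that the Jacobians of the velocity commute along each trajectory [BRRS24]. With a standard Gaussian source, flow matching gives the heat-flow map of Kim and Milman [KM12]. Heat-flow maps can fail to be optimal [Tan21; LS22], and atomic targets are studied in [PHHD26; HL26]. Non-Gaussian sources such as Student laws are used in practice [Pan+24], but we know of no earlier classification for them in dimension $d\ge2$.

We start by rewriting the Gaussian criterion. Let $A$ be the OT map between the two Gaussians. Then $[\Sigma_0,\Sigma_1]=0$ holds exactly when the components of the source in the eigenspaces of $A$ are independent. This condition makes sense for every law. The difficulty is to prove it necessary: the flow is now non-linear, it has no closed form, and only its endpoint is assumed optimal.

**Contributions.**

1. For every law with a finite first moment, independence is equivalent to optimality for all powers of $A$. For Gaussian scale mixtures with bounded density, and for the bounded and heavy-tailed laws listed in Theorem 1, it is equivalent to optimality for $A$ alone. This contains the Gaussian criterion.
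2. The commutation criterion characterises Gaussians. It fails for every non-proportional commuting pair in the non-Gaussian elliptical families we treat (Corollary 1). It fails for some $A$ for every non-Gaussian law with identity covariance (Corollary 2).
3. We classify all pairs of Student laws with degrees of freedom in $(1,\infty)$, and all pairs of uniform laws on smooth, positively curved convex bodies (Theorem 2).

**What is assumed, and what is not.** We make no optimality assumption at intermediate times and no regularity assumption on the velocity. The necessity statements apply to every solution of the flow-matching equation with the right marginals. We do not prove the single-pair equivalence for all laws.

## 2 Setup

*In one line: we treat the flow as a random path, so that it exists for every pair of laws.*

Throughout, $d\ge2$ and all laws have finite first moments. Let $X_0\sim\mu_0$ and $X_1\sim\mu_1$ be independent, unless another coupling is named. Put
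$$X_t=(1-t)X_0+tX_1,\qquad m_i(x,t)=\mathbb E[X_i\mid X_t=x],\qquad v=m_1-m_0 .$$
A **flow-matching process** is a random absolutely continuous path $(Z_t)_{t\in[0,1]}$ such that $Z_t$ has the law of $X_t$ for every $t$ and, almost surely,
$$\dot Z_t=v(Z_t,t)\quad\text{for a.e. }t. \tag{1}$$

The superposition principle [AC14] represents a weakly continuous probability solution of a continuity equation with integrable velocity by a random integral curve. A flow-matching process therefore exists. By Fubini's theorem, the choice of jointly Borel versions of $m_0,m_1$ does not matter. Other schedules are treated in Proposition 1.

**The two maps.** If $\mu_0$ has a density, $T_{\rm OT}$ is the unique gradient of a convex function that pushes $\mu_0$ to $\mu_1$. It minimises the quadratic cost when second moments are finite [Bre91; McC95]. For a pair $(\mu,A_\#\mu)$ with $A$ symmetric positive-definite (SPD), this gives $T_{\rm OT}=A$, and we keep that meaning when $\mu$ has no density.

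We write **FM = OT** if some flow-matching process satisfies $Z_1=T_{\rm OT}(Z_0)$ almost surely. If (1) has a unique solution from $\mu_0$-almost every point, then $Z_1=T_1(Z_0)$ for the usual flow-matching map $T_1$, and FM = OT means $T_1=T_{\rm OT}$.

*Remark 1.* Suppose that $\mu_0$ has a positive bounded density $f$ with bounded gradient, as Gaussian and Student laws do. Then
$$m_1(x,t)=\mathbb E\big[X_1f\big(\tfrac{x-tX_1}{1-t}\big)\big]\Big/\,\mathbb E\big[f\big(\tfrac{x-tX_1}{1-t}\big)\big].$$
So $v=(m_1-x)/(1-t)$ is Lipschitz in $x$ on compact subsets of $\mathbb R^d\times(0,1)$. Each path is determined by $Z_{1/2}$, and the process is unique in law.

**Notation.** Write $A=\sum_{j=1}^J\lambda_jP_j$, where $\lambda_1>\dots>\lambda_J>0$ and $P_j$ is the orthogonal projection onto the eigenspace $E_j$. The law of $X$ **splits along $A$** if $P_1X,\dots,P_JX$ are independent. Every law splits along a scalar matrix.

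An **elliptical** law with scatter matrix $\Sigma\succ0$ is the law of $R\,\Sigma^{1/2}U$. Here $U$ is uniform on the unit sphere, and $R\ge0$ is independent of $U$ and not almost surely zero.

A **Gaussian scale mixture** is the law of $\sqrt W\,\Sigma^{1/2}G$, with $G$ standard Gaussian and $W>0$ independent of $G$. Its density is bounded exactly when $\mathbb EW^{-d/2}<\infty$. An example is the **Student law** $t_\nu(\Sigma)$, whose density is proportional to $(1+x^\top\Sigma^{-1}x/\nu)^{-(d+\nu)/2}$.

A compact convex set $K$ has support function $h(n)=\max_{x\in K}\langle n,x\rangle$ and faces $F(n)=\{x\in K:\langle n,x\rangle=h(n)\}$. We call $K$ **indecomposable** if $K\neq PK+(I-P)K$ for every orthogonal projection $P\ne0,I$. Ellipsoids are indecomposable, because their boundaries contain no segment.

## 3 Illustration: from a disc to an ellipse

*In one line: on the boundary of the support the velocity is explicit, and it points away from the optimal destination.*

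Let $\mu_0$ be uniform on the unit disc, let $A=\operatorname{diag}(2,1)$, and let $\mu_1=A_\#\mu_0$. The covariances $I/4$ and $A^2/4$ commute.

For a unit vector $n$, the point of the disc with outer normal $n$ is $n$ itself. The point of the ellipse with that normal is $y_n=A^2n/|An|$. Only one segment from the disc to the ellipse passes through $(1-t)n+ty_n$ at time $t$, so there is nothing to average and the velocity is $y_n-n$.

For $n=(1,1)/\sqrt2$, this trajectory ends at $y_n=(4,1)/\sqrt5$, whereas optimal transport sends $n$ to $An=(2,1)/\sqrt2$. Lemma 2 below shows that a set of trajectories of positive probability starts near $n$ and ends near $y_n$. Flow matching is therefore not optimal for this commuting pair.

## 4 Linear images: optimality and independence

*In one line: dependence between eigenspaces can be detected at a well-chosen time, at the centre, on the boundary, or in the tail.*

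### 4.1 The theorem

**Theorem 1** (Optimality and independence). *Let $\mu$ be a law on $\mathbb R^d$, $d\ge2$, with a finite first moment, and let $A$ be SPD. Consider the statements:*

- *(i) $\mu$ splits along $A$;*
- *(ii) FM = OT for $(\mu,A^r_\#\mu)$ for every $r\in\mathbb R$;*
- *(iii) FM = OT for $(\mu,A^r_\#\mu)$ for an unbounded set of $r>0$;*
- *(iv) FM = OT for $(\mu,A_\#\mu)$.*

*Then (i), (ii) and (iii) are equivalent. They are also equivalent to (iv) in each of the following cases:*

- *(a) $\mu$ is a Gaussian scale mixture with bounded density;*
- *(b) $\mu$ is uniform on a convex body, or has bounded support with indecomposable convex hull;*
- *(c) $\mu$ is stable of index $\alpha\in(1,2)$, or is elliptical with an infinite moment of some order.*

**Hypotheses.** The convex body in (b) need not be smooth or symmetric. The second alternative in (b) constrains only the support. The stable law in (c) may have any spectral measure.

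**Corollary 1** (Elliptical pairs). *Let $\mu_0,\mu_1$ be elliptical with the same radial law, a finite first moment, and scatter matrices $\Sigma_0,\Sigma_1$. Assume that they are Gaussian scale mixtures with bounded density, or have bounded support, or have an infinite moment. Then FM = OT if and only if $\Sigma_1$ is a multiple of $\Sigma_0$, or the laws are Gaussian and $[\Sigma_0,\Sigma_1]=0$.*

**Corollary 2** (The criterion characterises Gaussians). *Let $\mu$ be any law with covariance $I$, so that the covariances of $\mu$ and $A_\#\mu$ always commute. Then FM = OT for $(\mu,A_\#\mu)$ for every SPD $A$ if and only if $\mu$ is Gaussian.*

### 4.2 Keystone: two integrating factors

**Lemma 1.** *Let $Z$ be a flow-matching process for any coupling, and put $M_i(t)=m_i(Z_t,t)$. Almost surely, for all $0<t<1$,*
$$\frac{Z_t}{1-t}=Z_0+\int_0^t\frac{M_1(\tau)}{(1-\tau)^2}\,d\tau,\qquad \frac{Z_t}{t}=Z_1+\int_t^1\frac{M_0(\tau)}{\tau^2}\,d\tau. \tag{2}$$

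*Proof. Idea: each rescaling removes one of the two conditional means.* For almost every $t$ we have $Z_t=(1-t)M_0+tM_1$ and $\dot Z_t=M_1-M_0$. Hence $(1-t)\dot Z_t+Z_t=M_1$ and $t\dot Z_t-Z_t=-M_0$. Divide by $(1-t)^2$ and $t^2$ respectively, and integrate. $\square$

### 4.3 Schedule-independence and the forward direction

The invariances below are standard; for the affine ones see [HCD25].

**Proposition 1** (Invariances). *Let $Z$ be a flow-matching process for $(X_0,X_1)$.*

1. *If $B$ is invertible and $c_0,c_1\in\mathbb R^d$, then $BZ_t+(1-t)c_0+tc_1$ is a flow-matching process for $(BX_0+c_0,BX_1+c_1)$.*
2. *Let $a,b\in C^1[0,1]$ with $c=a+b>0$. Suppose that $\theta=b/c$ satisfies $\theta(0)=0$, $\theta(1)=1$ and $\dot\theta>0$ on $(0,1)$. Then $Z\mapsto(c(t)Z_{\theta(t)})_t$ is a bijection onto the processes defined in the same way from the interpolant $aX_0+bX_1$.*

*Proof. Idea: an invertible change of variables does not change the conditioning.* Part 1 is then linearity of conditional expectation. For part 2, note that $aX_0+bX_1=cX_\theta$. Its conditional velocity is $\dot cX_\theta+c\dot\theta\,v(X_\theta,\theta)$, which is the equation satisfied by $cZ_\theta$. The time change can be inverted. $\square$

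So all such schedules with $c(0)=c(1)=1$ give the same endpoint couplings. The choice $a=1-t$, $b=\lambda t$ with $\lambda>0$ gives a flow-matching process for $(X_0,\lambda X_1)$ with endpoints $(Z_0,\lambda Z_1)$.

**Proposition 2** (Forward direction). *If $\mu$ splits along $A$, then FM = OT for $(\mu,A^r_\#\mu)$ for every real $r$.*

*Proof. Idea: a flow from a law to itself retraces its steps.* If $X_0$ and $X_1$ are independent with the same law, then $X_{1-t}$ has the law of $X_t$ and $v(x,1-t)=-v(x,t)$. For any flow-matching process $Z$, the path $Z_{\min(t,1-t)}$ is therefore a flow-matching process with equal endpoints. By Proposition 1, every pair $(\mu',\lambda_\#\mu')$ has a process with $Z_1=\lambda Z_0$.

Apply this in each $E_j$, with $\mu'=(P_j)_\#\mu$ and $\lambda=\lambda_j^r$, and take the $J$ processes independent. The pairs $(P_jX_0,P_jX_1)$ are independent, so
$$\mathbb E[P_j(X_1-X_0)\mid X_t]=\mathbb E[P_j(X_1-X_0)\mid P_jX_t].$$
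The sum of the $J$ processes thus has the right marginals, solves (1), and satisfies $Z_1=A^rZ_0$. $\square$

### 4.4 The converse for large powers

Let $X,X'$ be independent with law $\mu$. Fix $j<J$ and put $P=P_1+\dots+P_j$ and $Q=I-P$. Let $\mu^P$ be the law of $PX'+QX$, and let $\mathcal W_1$ denote the 1-Wasserstein distance. The next proof separates coordinates by strong anisotropy, an idea used for optimal transport in [CGS10].

**Proposition 3.** *For $r>0$, every flow-matching process for $(\mu,A^r_\#\mu)$ satisfies*
$$\mathbb E|A^{-r}Z_1-Z_0|\ \ge\ \mathcal W_1(\mu,\mu^P)-4\varepsilon\,\mathbb E|X|,\qquad \varepsilon=(\lambda_{j+1}/\lambda_j)^{r/2}.$$

*Proof. Idea: at one moment the $P$-component has nearly arrived and the $Q$-component has barely left.* Take $X_0=X$ and $X_1=A^rX'$. Choose $t$ with $t/(1-t)=(\lambda_j\lambda_{j+1})^{-r/2}$, so that
$$\tfrac{1-t}{t}\,\|A^{-r}P\|=\tfrac{t}{1-t}\,\|A^rQ\|=\varepsilon.$$
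Put $B=t^{-1}A^{-r}P+(1-t)^{-1}Q$. Then
$$BX_t=PX'+QX+\tfrac{1-t}{t}A^{-r}PX+\tfrac t{1-t}A^rQX',$$
so the law of $BX_t$ is within $2\varepsilon\,\mathbb E|X|$ of $\mu^P$. By (2),
$$BZ_t=Z_0+P(A^{-r}Z_1-Z_0)+\int_t^1\frac{A^{-r}PM_0}{\tau^2}\,d\tau+\int_0^t\frac{QM_1}{(1-\tau)^2}\,d\tau .$$
The two weights have total masses $(1-t)/t$ and $t/(1-t)$. By Jensen's inequality, each integral has expected norm at most $\varepsilon\,\mathbb E|X|$. So the law of $BZ_t$ is within $\mathbb E|A^{-r}Z_1-Z_0|+2\varepsilon\,\mathbb E|X|$ of $\mu$. Since $BZ_t$ and $BX_t$ have the same law, the triangle inequality finishes the proof. $\square$

Under (iii), letting $r\to\infty$ gives $\mu=\mu^P$ for every $j<J$. Then $P_jX$ is independent of $(P_{j+1}X,\dots,P_JX)$ for every $j$, which is (i). With Proposition 2, this proves that (i), (ii) and (iii) are equivalent and imply (iv). It remains to prove (iv) ⇒ (i) in cases (a), (b) and (c).

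### 4.5 The converse for scale mixtures

**Proposition 4.** *Let $\mu$ be the law of $\sqrt W\,\Sigma^{1/2}G$, with $\mathbb EW^{-d/2}<\infty$. If FM = OT for $(\mu,A_\#\mu)$, then $[A,\Sigma]=0$. If moreover $W$ is not constant, then $A$ is scalar.*

*Proof. Idea: a random scale makes the flow stretch too unevenly near the centre.*

*Step 1 (the velocity).* Choose an invertible $B$ with
$$B\Sigma B^\top=I,\qquad BA\Sigma AB^\top=D^2,\qquad D=\operatorname{diag}(e^{\ell_1/2},\dots,e^{\ell_d/2}).$$
By Proposition 1 we may work with $X_0=\sqrt W G$ and $X_1=\sqrt{W'}DG'$, where primes denote independent copies. The hypothesis gives a process with $Z_1=\tilde AZ_0$, where $\tilde A=BAB^{-1}$. Note that $\tilde A\tilde A^\top=D^2$. Put
$$u=2\log\frac t{1-t},\qquad \xi=\log\frac{W'}W,\qquad \sigma(y)=\frac{e^y}{1+e^y},\qquad \kappa(y)=\prod_{i=1}^d(1+e^{y+\ell_i})^{-1/2}.$$

Given $(W,W')$, the coordinates of $X_t$ are independent centred Gaussians with variances $V_i=(1-t)^2W(1+e^{u+\xi+\ell_i})$. Gaussian conditioning gives
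$$\mathbb E[tX_{1,i}\mid X_t,W,W']=\sigma(u+\xi+\ell_i)X_{t,i}.$$
By Bayes' formula, $t\,m_{1,i}(x,t)=s_i(x,u)\,x_i$, where
$$s_i(x,u)=\frac{\mathbb E\big[\sigma(u+\xi+\ell_i)\,W^{-d/2}\kappa(u+\xi)\,e^{-\sum_jx_j^2/(2V_j)}\big]}{\mathbb E\big[W^{-d/2}\kappa(u+\xi)\,e^{-\sum_jx_j^2/(2V_j)}\big]}\in(0,1). \tag{3}$$
Both integrands are at most $W^{-d/2}$, so $s_i(\cdot,u)$ is continuous on $\mathbb R^d$. Since $du/dt=2/(t(1-t))$, Lemma 1 gives
$$\frac{d}{du}\,\frac{Z_{t,i}}{1-t}=\frac12\,s_i(Z_t,u)\,\frac{Z_{t,i}}{1-t}. \tag{4}$$

*Step 2 (commutation).* By (4), no coordinate changes sign. As $Z_0$ has a positive density, $x_i(\tilde Ax)_i\ge0$ for all $x$ and all $i$. Testing on $x=e_i+\tau e_j$ for all real $\tau$ shows that $\tilde A$ is diagonal with non-negative entries. Hence $\tilde A=D$. Then $A\Sigma=B^{-1}DB^{-\top}$ is symmetric, which means $[A,\Sigma]=0$.

*Step 3 (what optimality requires at the centre).* Suppose that $W$ is not constant and $A$ is not scalar. Relabel so that $\ell_1>\ell_2$, and put
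$$g(y)=\sigma(y+\ell_1)-\sigma(y+\ell_2)>0,\qquad \int_{\mathbb R}g=\ell_1-\ell_2 .$$
By (4), the function $2\log|Z_{t,1}/Z_{t,2}|$ has $u$-derivative $s_1-s_2>0$. Since $Z_1=DZ_0$, almost every path satisfies
$$\int_{\mathbb R}(s_1-s_2)(Z_t,u)\,du=\ell_1-\ell_2 .$$
The density of $Z_{1/2}$ is positive, so there is a sequence of such paths with $Z_{1/2}\to0$. By (4), along this sequence $Z_t\to0$ for each fixed $t\in(0,1)$. Fatou's lemma yields
$$\int_{\mathbb R}(s_1-s_2)(0,u)\,du\le\ell_1-\ell_2. \tag{5}$$

*Step 4 (the opposite strict inequality).* Define the finite measure $\beta(\cdot)=\mathbb E[W^{-d/2}\mathbf 1_{\{\xi\in\cdot\}}]$. It is not a point mass, because $W$ and $W'$ are independent and not constant. By (3), Tonelli's theorem and the substitution $y=u+\xi$,
$$\int_{\mathbb R}(s_1-s_2)(0,u)\,du=\int_{\mathbb R}g(y)\,w(y)\,dy,\qquad w(y)=\int\frac{\kappa(y)\,\beta(d\xi)}{\int\kappa(y+\xi'-\xi)\,\beta(d\xi')}.$$

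Fix $y$ and let $c=(\log\kappa)'(y)\in(-d/2,0)$. The number
$$C=\int e^{c\xi}\beta(d\xi)=\mathbb EW^{-d/2-c}\;\mathbb EW^{c}$$
is finite, because both exponents lie in $(-d/2,0)$. The function $\log\kappa$ is strictly concave, so $\kappa(y+z)<\kappa(y)e^{cz}$ for $z\neq0$. As $\beta$ is not a point mass, for every $\xi$ we get
$$\int\kappa(y+\xi'-\xi)\,\beta(d\xi')<\kappa(y)\,e^{-c\xi}\,C .$$
Hence $w(y)>C^{-1}\int e^{c\xi}\beta(d\xi)=1$ for every $y$. So $\int gw>\ell_1-\ell_2$, contradicting (5). $\square$

If $W$ is constant, then $\mu$ is Gaussian, and $[A,\Sigma]=0$ says that $\mu$ splits along $A$. Otherwise $A$ is scalar and splitting is automatic. This proves case (a).

### 4.6 The converse for bounded supports

Let $\mu_0,\mu_1$ have bounded supports, with convex hulls $K_i$, support functions $h_i$ and faces $F_i(n)$. Call a coupling **normal-matching** if its support meets $F_0(n)\times F_1(n)$ for every $n\ne0$.

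Put $\delta_i(x)=h_i(n)-\langle n,x\rangle$, which is non-negative on $K_i$. By compactness, a coupling is normal-matching exactly when
$$\Pr[\delta_0(X_0)+\delta_1(X_1)\le\varepsilon]>0\quad\text{for all }n\ne0,\ \varepsilon>0 .$$
The independent coupling has this property.

**Lemma 2** (Normals are preserved). *For any coupling $(X_0,X_1)$ of these laws and any flow-matching process $Z$ built from it,*
$$\Pr[\delta_0(Z_0)\le\varepsilon,\ \delta_1(Z_1)\le\varepsilon]\ \ge\ \Pr[\delta_0(X_0)+\delta_1(X_1)\le\varepsilon].$$
*In particular, if $(X_0,X_1)$ is normal-matching, so is $(Z_0,Z_1)$.*

*Proof. Idea: at $t=\frac12$, the integrals in (2) are averages.* Both weights have mass one, and $M_i\in K_i$. Hence $2Z_{1/2}-Z_0\in K_1$ and $2Z_{1/2}-Z_1\in K_0$. It follows that
$$\max\{\delta_0(Z_0),\delta_1(Z_1)\}\le h_0(n)+h_1(n)-\langle n,2Z_{1/2}\rangle .$$
The right side has the law of $\delta_0(X_0)+\delta_1(X_1)$. $\square$

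**Proposition 5.** *Let $\mu$ have bounded support with convex hull $K$. If FM = OT for $(\mu,A_\#\mu)$, then $K=P_1K+\dots+P_JK$.*

*Proof. Idea: iterate the matching of normals until only the top eigenspace is left.* The face of $AK$ in direction $n$ is $AF(An)$. By Lemma 2, the coupling $(X,AX)$ is normal-matching, so
$$F(n)\cap F(An)\neq\emptyset\quad\text{for all }n\ne0. \tag{6}$$

For almost every $n$, the function $h$ is differentiable at all the points $A^kn$, $k\ge0$. The corresponding faces are single points, and by (6) they all equal $x=\nabla h(n)$. Divide $\langle A^kn,x\rangle=h(A^kn)$ by $\lambda_1^k$ and let $k\to\infty$. This gives $\langle P_1n,x\rangle=h(P_1n)$, so $P_1x$ is a subgradient of $h\circ P_1$ at $n$.

Hence $\nabla(h\circ P_1)=P_1\nabla h$ almost everywhere. The Lipschitz function $h-h\circ P_1$ is therefore invariant under translations in $E_1$. With $Q=I-P_1$, we obtain $h(n)=h(P_1n)+h(Qn)$, that is, $K=P_1K+QK$. The set $QK$ inherits (6) inside $E_1^\perp$, and induction on $J$ concludes. $\square$

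If $\mu$ is uniform on $K$, it is now the product of the uniform laws on the sets $P_jK$. If $K$ is indecomposable, then $J=1$. This proves case (b).

### 4.7 The converse for heavy tails

The next lemma is a pathwise form of the classical principle that a large heavy-tailed sum has a single large summand. We write $|x\wedge y|$ for the area of the parallelogram spanned by $x$ and $y$.

**Lemma 3** (Distant paths are nearly radial). *Let $X_0,X_1$ be independent with $\mathbb E|X_i|^{p_i}<\infty$, where $p_i\ge1$. For every flow-matching process there is a random variable $\mathcal E\in L^{p_0+p_1}$ such that*
$$|Z_0\wedge Z_1|\le\mathcal E\,(|Z_0|+|Z_1|).$$

*Proof. Idea: the non-radial part of the velocity is bounded by the smaller summand.* Write
$$X_1-X_0=\begin{cases}(X_1-X_t)/(1-t)&\text{if }t|X_1|\le(1-t)|X_0|,\\ (X_t-X_0)/t&\text{otherwise.}\end{cases}$$
Conditioning on $X_t=x$ gives $v(x,t)=c(x,t)\,x+e(x,t)$, where
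$$-\frac1{1-t}\le c\le\frac1t,\qquad |e(x,t)|\le\mathbb E\Big[\min\Big\{\frac{|X_0|}t,\frac{|X_1|}{1-t}\Big\}\,\Big|\,X_t=x\Big].$$

Let $p=p_0+p_1$ and $\theta=p_0/p$. Use $\min\{a,b\}\le a^\theta b^{1-\theta}$, Jensen's inequality and independence to get
$$\|e(Z_t,t)\|_{L^p}\le C\,t^{-\theta}(1-t)^{-(1-\theta)} .$$
This bound is integrable in $t$. By Minkowski's inequality, $\mathcal E=2\int_0^1|e(Z_t,t)|\,dt$ belongs to $L^p$.

Fix a path, and a line through the origin containing $Z_{1/2}$. Let $Y_t$ and $e^\perp$ be the components of $Z_t$ and $e$ orthogonal to this line. Then $\dot Y=cY+e^\perp$ and $Y_{1/2}=0$, so
$$Y_t=\int_{1/2}^t\exp\Big(\int_\tau^tc\Big)\,e^\perp\,d\tau .$$
The exponential is at most $t/\tau\le2$ when $t>\frac12$, and at most $(1-t)/(1-\tau)\le2$ when $t<\frac12$. Thus $|Y_0|,|Y_1|\le\mathcal E$. The claim follows from
$$Z_0\wedge Z_1=(Z_0-Y_0)\wedge Y_1+Y_0\wedge Z_1 .\qquad\square$$

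Put $N(x)=|x\wedge Ax|/|x|$ and $N(0)=0$. This function is continuous and homogeneous of degree one, and it vanishes exactly on $\bigcup_jE_j$. If (iv) holds and $X\sim\mu$, Lemma 3 gives
$$\mathbb E|X|^q<\infty\ \Longrightarrow\ \mathbb EN(X)^{2q}<\infty\qquad(q\ge1). \tag{7}$$

*Elliptical laws.* Suppose that $A$ is not scalar. Then $\mathbb EN(X)^{2q}=\mathbb ER^{2q}\;\mathbb EN(\Sigma^{1/2}U)^{2q}$, and the second factor is positive. So (7) doubles the order of any finite moment. Starting from $q=1$, all moments are finite, contrary to hypothesis. Hence $A$ is scalar.

*Stable laws.* By Proposition 1 we may centre $X$. A centred stable law of index $\alpha\in(1,2)$ has characteristic exponent
$$\int\big(e^{i\langle\zeta,x\rangle}-1-i\langle\zeta,x\rangle\big)\,\Lambda(dx),$$
and $k\Pr[k^{-1/\alpha}X\in\cdot\,]\to\Lambda$ vaguely on $\mathbb R^d\setminus\{0\}$ as $k\to\infty$ [Sat99]. By (7) with $q=1$ and Chebyshev's inequality, for every $\varepsilon>0$,
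$$\Lambda(N>\varepsilon)\le\liminf_{k\to\infty}\,k^{1-2/\alpha}\varepsilon^{-2}\,\mathbb EN(X)^2=0 .$$
So $\Lambda$ is carried by $\bigcup_jE_j$. The exponent is then a sum of functions of the separate vectors $P_j\zeta$, and $\mu$ splits along $A$.

This proves case (c) and completes the proof of Theorem 1. $\square$

### 4.8 The two corollaries

*Proof of Corollary 1.* The SPD matrix
$$A=\Sigma_0^{-1/2}(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2})^{1/2}\Sigma_0^{-1/2}$$
satisfies $A\Sigma_0A=\Sigma_1$, so $\mu_1=A_\#\mu_0$. It is scalar exactly when $\Sigma_1$ is a multiple of $\Sigma_0$, and then FM = OT by Proposition 2. For the non-Gaussian laws in the statement, Sections 4.5–4.7 show that FM = OT forces $A$ to be scalar. For Gaussians, splitting means $[A,\Sigma_0]=0$. By the two formulas above, this is equivalent to $[\Sigma_0,\Sigma_1]=0$. $\square$

*Proof of Corollary 2.* By the equivalence of (i) and (ii), FM = OT for every $A$ exactly when the coordinates of $X\sim\mu$ are independent in every orthonormal basis. A Gaussian with covariance $I$ has this property. Conversely, the property makes any two coordinates independent, and also their sum and difference. By the Kac–Bernstein theorem [Fel71], two such variables are Gaussian. So $X$ has independent Gaussian coordinates. $\square$

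## 5 Two families with non-linear optimal maps

*In one line: Lemmas 2 and 3 can decide optimality even when neither map has a formula.*

**Theorem 2.** *Let $d\ge2$.*

- *(a) Let $\mu_i=t_{\nu_i}(\Sigma_i)$ with $1<\nu_0,\nu_1<\infty$. Then FM = OT if and only if both $\Sigma_0$ and $\Sigma_1$ are scalar, or $\nu_0=\nu_1$ and $\Sigma_1$ is a multiple of $\Sigma_0$.*
- *(b) Let $\mu_i$ be uniform on a convex body $K_i$ with $C^\infty$ boundary of positive Gauss curvature. Then FM = OT if and only if $K_1=\lambda K_0+c$ for some $\lambda>0$ and $c\in\mathbb R^d$. If this condition fails, no finite number of flow-matching steps started from a normal-matching coupling produces the optimal coupling.*

A flow-matching step, also called a reflow step, replaces $(X_0,X_1)$ by $(Z_0,Z_1)$. Entropic optimal couplings are normal-matching, since they have a positive density with respect to $\mu_0\otimes\mu_1$. So are minibatch OT couplings [Poo+23; BDN26] of any finite batch size: with positive probability, both batches lie entirely in the caps $\{\delta_i\le\varepsilon/2\}$.

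*Proof of (a). Idea: far from the origin the Brenier potential must be radial.*

*Step 1 (sufficiency).* The proportional case is Proposition 2. If both scatter matrices are scalar, $v(\cdot,t)$ commutes with all orthogonal maps, so it is a radial field. By Remark 1, each path stays on its ray, and $|Z_t|$ is an increasing function of $|Z_{1/2}|$ for $0<t<1$.

Hence $|Z_0|$ and $|Z_1|$ are non-decreasing functions of $|Z_{1/2}|$. As $|Z_0|$ has no atoms, $Z_1=\chi(|Z_0|)Z_0/|Z_0|$ for a non-decreasing $\chi\ge0$. This map is the gradient of a convex function.

*Step 2 (a limit at infinity).* Assume FM = OT. We rescale the optimal coupling as in [dVS18; RSSV26]. Let $\pi_k$ be $k$ times the law of $(k^{-1/\nu_0}Z_0,\,k^{-1/\nu_1}Z_1)$. Its marginal densities increase, as $k\to\infty$, to those of
$$\Lambda_i(dx)=c_i\,q_i(x)^{-(d+\nu_i)/2}\,dx,\qquad q_i(x)=x^\top\Sigma_i^{-1}x .$$
These measures are finite outside every neighbourhood of $0$. So the $\pi_k$ have uniformly bounded mass away from the origin, and uniformly small mass near infinity. A subsequence converges vaguely on $\mathbb R^{2d}\setminus\{0\}$ to a measure $\pi$, whose marginals agree with $\Lambda_0$ and $\Lambda_1$ on $\mathbb R^d\setminus\{0\}$.

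The supports of the $\pi_k$ are cyclically monotone, and this passes to the support of $\pi$. By Rockafellar's theorem [Roc70], that support lies in the subdifferential of a convex function $\psi$. The domain of $\psi$ is convex and has full Lebesgue measure, so $\psi$ is finite everywhere. Moreover $y=\nabla\psi(x)$ for $\pi$-almost every $(x,y)$ with $x\neq0$.

*Step 3 (the limit is radial).* Let $\nu=\max\{\nu_0,\nu_1\}$, and choose $1\le p_i<\nu_i$ with $p=p_0+p_1>\nu$. For $\varepsilon>0$, Lemma 3 gives
$$\pi_k\big\{|x\wedge y|>\varepsilon(|x|+|y|)\big\}\le k\Pr[\mathcal E>\varepsilon k^{1/\nu}]\le k^{1-p/\nu}\varepsilon^{-p}\,\mathbb E\mathcal E^p\to0 .$$
The set on the left is open, so it is $\pi$-null. Thus $\nabla\psi(x)$ is parallel to $x$ almost everywhere. It follows that $\psi$ is rotation invariant, and by convexity $\nabla\psi(x)$ is a non-negative multiple of $x$.

Take $\rho$ so large that $\partial\psi(0)\subset\{|y|<\rho\}$. Then $\Lambda_1$ restricted to $\{|y|>\rho\}$ is the image, under a direction-preserving map, of $\Lambda_0$ restricted to a rotation-invariant set. Each $\Lambda_i$ is a product measure in polar coordinates, so their angular densities are proportional. This says that, for a constant $C>0$,
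$$q_1=C\,q_0^{\gamma}\ \text{ on the unit sphere},\qquad \gamma=\frac{d+\nu_0}{d+\nu_1}.$$

*Step 4 (conclusion).* If $\nu_0=\nu_1$, the scatter matrices are proportional. Suppose that $\gamma\ne1$ and that $\Sigma_0$ has unit eigenvectors $e,e'$ with different eigenvalues. On the points $\sqrt s\,e\pm\sqrt{1-s}\,e'$, the form $q_0$ is a non-constant affine function of $s\in[0,1]$, independent of the sign. Averaging $q_1$ over the two signs shows that $q_0^\gamma$ is also affine in $s$, which is impossible. So $\Sigma_0$ is scalar, and then so is $\Sigma_1$. $\square$

Part (b) rests on a rigidity statement for the Monge–Ampère equation. When one body is a ball, it is the overdetermined problem solved in [BNST08]; related problems appear in [CS22; ZJ26]. Our proof uses an auxiliary subsolution, in the manner of Weinberger [Wei71].

**Lemma 4.** *For bodies as in Theorem 2(b), if the optimal coupling is normal-matching, then $T_{\rm OT}(x)=\lambda x+c$ with $\lambda>0$.*

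*Proof. Idea: the Laplacian of the potential is a subsolution whose outward flux is non-positive.* For uniform laws on smooth, positively curved convex bodies, $T_{\rm OT}=\nabla\phi$ is a diffeomorphism $K_0\to K_1$ and $\phi$ is smooth up to the boundary [Caf96; Urb97]. The Hessian $H=D^2\phi$ is positive-definite and has constant determinant.

*Step 1 (the boundary).* The support of the optimal coupling is the graph of $\nabla\phi$, and all faces $F_i(n)$ are single points. So $\nabla\phi$ sends the point of $\partial K_0$ with outer unit normal $n$ to the point of $\partial K_1$ with the same normal. Its differential $H$ therefore preserves the tangent space $n^\perp$. By symmetry,
$$Hn=\eta\,n\quad\text{on }\partial K_0,\qquad\eta>0. \tag{8}$$

At a boundary point, choose an orthonormal basis $e_1,\dots,e_{d-1}$ of $n^\perp$ with $He_i=\eta_ie_i$. Let $S=dn\succ0$ be the shape operator. Differentiate (8) along $e_i$ and take the scalar product with $e_i$. In the frame $(e_1,\dots,e_{d-1},n)$, this gives
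$$\phi_{iin}=(\eta-\eta_i)S_{ii}.$$
Differentiating the constant $\log\det H$ along $n$ gives $\phi_{nnn}/\eta+\sum_i\phi_{iin}/\eta_i=0$. Therefore
$$\partial_n\Delta\phi=\sum_{i<d}\Big(1-\frac\eta{\eta_i}\Big)\phi_{iin}=-\sum_{i<d}S_{ii}\,\frac{(\eta-\eta_i)^2}{\eta_i}\le0. \tag{9}$$

*Step 2 (the interior).* The matrix $H^{-1}$ is a constant multiple of the cofactor matrix of $H$, so its rows are divergence-free. Taking the Laplacian of $\log\det H$ then gives
$$\operatorname{div}(H^{-1}\nabla\Delta\phi)=\operatorname{tr}(H^{-1}\Delta H)=\sum_{k=1}^d\big\|H^{-1/2}(\partial_kH)H^{-1/2}\big\|_F^2\ge0 .$$
By the divergence theorem and (8), the integral of this expression over $K_0$ equals $\int_{\partial K_0}\eta^{-1}\partial_n\Delta\phi$. That is non-positive by (9), so both integrands vanish. The interior identity makes $H$ constant, and (9) gives $\eta_i=\eta$ for all $i$. Hence $H=\eta I$. $\square$

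*Proof of Theorem 2(b).* If $K_1=\lambda K_0+c$, then FM = OT by Propositions 1 and 2. Otherwise, by Lemma 4, the optimal coupling is not normal-matching. By Lemma 2, every coupling obtained from a normal-matching one in finitely many steps is normal-matching, so it is not optimal. This applies in particular to the independent coupling. $\square$

## 6 Discussion

*In one line: the Gaussian model overstates how often flow matching is optimal.*

A Gaussian splits along every SPD matrix that commutes with its covariance, and this explains the commutation criterion. For the other laws treated here, the flow departs from optimal transport in three identifiable ways. Near the centre of a scale mixture it exaggerates anisotropy. On the boundary of a bounded support it preserves normals. In a heavy tail it nearly preserves directions.

**Edge cases.** For scalar $A$, FM = OT for every law. The uniform law on a cube and the uniform law on a ball both have scalar covariance. By Theorem 1, flow matching is optimal for every positive diagonal stretch of the axis-parallel cube, and for no non-scalar SPD stretch of the ball.

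**Implications.** Take commuting, non-proportional scatter matrices. Flow matching between the two Gaussians is optimal, but between the corresponding Student laws it is not optimal for any finite $\nu>1$. For non-homothetic smooth, positively curved convex bodies, no finite batch size and no finite number of reflow steps gives exact optimality.

**Limits.** We do not know whether (iv) implies (i) for every law. The density proportional to $e^{-|x|^4}$, and scale mixtures with unbounded density and all moments finite, are covered only by the statement about powers of $A$. Theorem 2 does not treat a Gaussian paired with a Student law, or non-smooth bodies. Its reflow statement concerns finite iterates and says nothing about their limit.

## References

- [AC14] L. Ambrosio and G. Crippa. "Continuity equations and ODE flows with non-smooth velocity". *Proc. Roy. Soc. Edinburgh A* 144 (2014).
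- [AV23] M. S. Albergo and E. Vanden-Eijnden. "Building Normalizing Flows with Stochastic Interpolants". ICLR 2023.
- [BDN26] S. Boïté, J. Delon and K. Nadjahi. "Expected Batch Optimal Transport Plans and Consequences for Flow Matching". arXiv:2605.12174.
- [BNST08] B. Brandolini, C. Nitsch, P. Salani and C. Trombetti. "Serrin-type overdetermined problems: an alternative proof". *Arch. Ration. Mech. Anal.* 190 (2008).
- [Bre91] Y. Brenier. "Polar factorization and monotone rearrangement of vector-valued functions". *Comm. Pure Appl. Math.* 44 (1991).
- [BRRS24] V. Bansal, S. Roy, A. Rinaldo and P. Sarkar. "On the Convergence and Straightness of Rectified Flow". arXiv:2410.14949.
- [Caf96] L. A. Caffarelli. "Boundary regularity of maps with convex potentials II". *Ann. of Math.* 144 (1996).
- [CGS10] G. Carlier, A. Galichon and F. Santambrogio. "From Knothe's transport to Brenier's map and a continuation method for optimal transport". *SIAM J. Math. Anal.* 41 (2010).
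- [CS22] A. Cianchi and P. Salani. "Wulff shape symmetry of solutions to overdetermined problems for Finsler Monge–Ampère equations". arXiv:2209.03194.
- [dVS18] C. de Valk and J. Segers. "Tails of optimal transport plans for regularly varying probability measures". arXiv:1811.12061.
- [Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
- [HCD25] J. Hertrich, A. Chambolle and J. Delon. "On the Relation between Rectified Flows and Optimal Transport". arXiv:2505.19712.
- [HL26] E. Han and J.-S. Lee. "Beyond Transport Cost: Routing Differences between Flow Matching and Optimal Transport". arXiv:2610.05921.
- [KM12] Y.-H. Kim and E. Milman. "A generalization of Caffarelli's contraction theorem via (reverse) heat flow". *Math. Ann.* 354 (2012).
- [LGL23] X. Liu, C. Gong and Q. Liu. "Flow Straight and Fast: Learning to Generate and Transfer Data with Rectified Flow". ICLR 2023.
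- [Lip+23] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel and M. Le. "Flow Matching for Generative Modeling". ICLR 2023.
- [LS22] H. Lavenant and F. Santambrogio. "The flow map of the Fokker–Planck equation does not provide optimal transport". *Appl. Math. Lett.* 133 (2022).
- [McC95] R. J. McCann. "Existence and uniqueness of monotone measure-preserving maps". *Duke Math. J.* 80 (1995).
- [MKW25] G. Mena, A. K. Kuchibhotla and L. Wasserman. "Statistical Properties of Rectified Flow". arXiv:2511.03193.
- [Noo26] Noogram Labs. "Flow Matching on Gaussians: When is the Flow-Matching Map the Optimal-Transport Map?" June 2026.
- [Pan+24] K. Pandey et al. "Heavy-Tailed Diffusion Models". arXiv:2410.14171.
- [Pey25] G. Peyré. "Optimal Transport for Machine Learners". arXiv:2505.06589.
- [PHHD26] E. Pierret, J. Hertrich, S. Hurault and J. Delon. "Tessellations of Semi-Discrete Flow Matching". arXiv:2605.07513.
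- [Poo+23] A.-A. Pooladian et al. "Multisample Flow Matching: Straightening Flows with Minibatch Couplings". ICML 2023.
- [Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- [RSSV26] A. Reber, A. Sabourin, J. Segers and C. de Valk. "Zero-couplings of infinite measures with cyclically monotone support and multivariate regular variation". arXiv:2605.10491.
- [Sat99] K. Sato. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.
- [Tan21] A. Tanana. "Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map". *Commun. Contemp. Math.* 23 (2021).
- [TSM26] P. Tsimpos, D. Sharp and Y. Marzouk. "One-Step Generative Flows from Unpaired Data: Existence and Obstructions". arXiv:2604.15439.
- [Urb97] J. Urbas. "On the second boundary value problem for equations of Monge–Ampère type". *J. Reine Angew. Math.* 487 (1997).
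- [Wei71] H. F. Weinberger. "Remark on the preceding paper of Serrin". *Arch. Ration. Mech. Anal.* 43 (1971).
- [ZJ26] Q. Zhao and F. Jiang. "Overdetermined problem for optimal transportation". arXiv:2609.39782.
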